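# Exact rates for deep nonparametric regression from $\mathcal C$-mixing data under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kengne and Mossa Ockegna bound the target error of sparse-penalized deep neural network (SPDNN) estimators of an $s$-Hölder function by $\varphi(n)^{-2s/(2s+d)}(\log \varphi(n))^{\nu}$, $\nu>3$. They apply this bound to geometrically $\mathcal C$-mixing data of order $\varrho$, with $\varphi(n)=n/(\log n)^{2/\varrho}$. We determine the worst-case error of these estimators up to constants, for ReLU networks and Lipschitz test functions.

The unweighted estimator has rate exactly $\varphi(n)^{-2s/(2s+d)}$: the factor $(\log\varphi(n))^\nu$ can be removed, but $\varphi(n)$ cannot be increased. For the estimator weighted by the true density ratio, the bound fails. If the ratio has modulus of continuity $(\log(e/u))^{-\alpha}$, the exact rate has the additional term $n^{-\alpha\varrho}$, or $n^{-2\alpha\varrho}$ when the ratio is bounded below. On the Bernoulli autoregression, a fixed continuous ratio can make the convergence arbitrarily slow. We also find how much mixing the networks need: their rate exponent drops from $2s/(2s+d)$ to zero when the mixing coefficients cross the scale $\exp(-\log^2k)$.

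## 1 Introduction

Convergence rates of deep neural network (DNN) estimators are known under many sampling schemes; see [22], [18] for independent observations and [13], [4], [7], [11] for dependent ones. These upper bounds are usually judged against the minimax rate for independent data [24]. Such a comparison leaves open what dependence really costs a given estimator. Under covariate shift there is a second question, because the observations are often multiplied by weights that need not be smooth.

We observe $\mathbb D=\{Z_t=(X_t,Y_t):1\le t\le n\}$ from a stationary ergodic process with
$$Y_t=h_0(X_t)+\xi_t,\qquad X_t\in\mathcal X=[0,1]^d, \tag{1.1}$$
where $(\xi_t)$ is a centered i.i.d. sequence and $h_0$ has smoothness $s$. The covariate has law $\mathbb P_{X_0}$. The error is measured under a target law $\mathbb Q_{X_0}$, with density ratio $r=d\mathbb Q_{X_0}/d\mathbb P_{X_0}$. We write $\beta=2s/(2s+d)$.

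For independent data, reweighted kernel and DNN estimators are studied in [15] and [6]. Markov designs are considered in [26]. Kengne and Mossa Ockegna [10] treat Huber and quantile SPDNN estimators under a Bernstein inequality with an effective number of observations $\varphi(n)$, a framework due to [8]. For bounded $r$, they obtain the rate $\varphi(n)^{-\beta}(\log\varphi(n))^\nu$ with and without weights. Their Table 1 applies it to $\mathcal C$-mixing processes [16] whose coefficients decay like $\exp(-bk^\varrho)$, taking $\varphi(n)=n/(\log n)^{2/\varrho}$ as in Hang and Steinwart [9]. Yuan and Spindler [29] improved the inequality of [9] to $n/(\log n)^{1/\varrho}$; see also [3]. This suggests that the rates of [10] should improve as well.

These effective sample sizes, however, are valid for functions whose $\mathcal C$-norm is polynomial in $n$. The weighted loss of a network need not be such a function. A network of depth $\log n$ with polynomial weights may have Lipschitz constant $\exp(c\log^2n)$, and a bounded ratio need not be Lipschitz at all. We compute the price of both facts, which gives three contributions.

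(i) **The logarithmic factor.** The unweighted estimator has worst-case rate exactly $\big((\log n)^{2/\varrho}/n\big)^{\beta}$. Thus the exponent $2/\varrho$ is sharp for the estimator, although it is not sharp for the Bernstein inequality.

(ii) **The cost of reweighting.** The reweighted estimator has the same rate if and only if the log-Hölder exponent $\alpha$ of the ratio satisfies $\alpha\varrho\ge\beta$. For ratios bounded below, the condition is $\alpha\varrho\ge\beta/2$. Under these thresholds the estimator is polynomially slower, and we give its exact rate.

(iii) **The necessary mixing rate.** The unweighted estimator attains $n^{-\beta+o(1)}$ when the coefficients are $\exp(-a_k\log^2k)$ with $a_k\to\infty$. It has no polynomial rate when $a_k\to0$.

To our knowledge, these are the first lower bounds that quantify the effect of $\mathcal C$-mixing on SPDNN estimators or on importance weighting. All the hard examples have a uniform stationary design, and a kernel estimator attains $n^{-\beta}$ on them under a mild summability condition.

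Several tools are borrowed. The zigzag networks are Telgarsky's [25], and bit extraction follows [2], [28]. Our approximation bound uses multiscale quantization as in [23] and the median device of [14]. The removal of logarithms by such constructions appears, for independent data and Lipschitz functions, in [19]. The example of Section 5 is in the spirit of Krengel's slowly converging ergodic averages [12].

Section 2 fixes the framework. Section 3 gives the exact rates, and Section 4 deals with slower mixing. Examples are in Section 5, open questions in Section 6 and proofs in Section 7.

## 2 Regression framework and deep neural networks

### 2.1 Some notations

We write $|\cdot|$ for the maximum norm and $u_+=\max(u,0)$. The $L_2$ norms for Lebesgue measure on $\mathcal X$ and for $\mathbb Q_{X_0}$ are $\|\cdot\|_2$ and $\|\cdot\|_{2,\mathbb Q}$. For $w\ge0$, put $\|f\|_w^2=\mathbb E[w(X_0)f(X_0)^2]$. The Hölder ball $\mathcal C^s(\mathcal X,\mathcal K)$ is defined as in [22].

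Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the assumptions. Bounds involving $n$ are asserted for all sufficiently large $n$.

### 2.2 Huber and quantile regression from $\mathcal C$-mixing data

Fix $F\ge\mathcal K+1$. The loss $\ell$ is one of the following:

- the Huber loss with parameter $\tau>6F$, equal to $y^2/2$ for $|y|\le\tau$ and to $\tau|y|-\tau^2/2$ otherwise;
- the quantile loss $y(\tau-\mathbf 1_{y<0})$, with $\tau\in(0,1)$.

Let $\mathcal F_t=\sigma(Z_u:u\le t)$ and $\|f\|_{\mathcal C}=\|f\|_\infty+\mathrm{Lip}(f)$. By duality and stationarity, the mixing coefficient of [10, Section 5] for this norm is
$$\phi_{\mathcal C}(k)=\sup_{\|f\|_{\mathcal C}\le1}\big\|\mathbb E[f(Z_k)\mid\mathcal F_0]-\mathbb Ef(Z_0)\big\|_\infty .$$

### 2.3 Some assumptions

Let $\phi$ be a positive non-increasing sequence tending to zero, and let $\alpha\ge0$.

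**(B1)** $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$, and for all $x\in\mathcal X$ and $|u|\le F$,
$$\kappa^{-1}(u-h_0(x))^2\le\mathbb E[\ell(Y_0-u)-\ell(Y_0-h_0(x))\mid X_0=x]\le\kappa(u-h_0(x))^2 .$$

**(B2)** $\phi_{\mathcal C}(k)\le\phi(k)$ for all $k\ge1$.

**(B3)** $r\le\Gamma$, and $|r(x)-r(x')|\le C_r\big(\log(e/|x-x'|)\big)^{-\alpha}$ for $x\ne x'$.

**(B4)** $r\ge\Upsilon>0$.

The curvature bounds in (B1) follow from the noise conditions of [10], and our examples satisfy those conditions too. For $\alpha=0$, (B3) only asks that $r$ be bounded, which is (A2) of [10]. Condition (B4) corresponds to their (A5).

Let $\mathcal M_\alpha$ be the class of models (1.1), together with ratios $r$, that satisfy (B1)–(B3). Let $\mathcal M_\alpha^+$ be the subclass satisfying (B4). We take $\Gamma\ge4$ and $\Upsilon\le1/2$, and we take $\kappa$ and $C_r$ large enough in terms of $\ell$, $F$ and $\alpha$.

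### 2.4 Deep neural networks

Let $\mathcal H_n$ be the set of ReLU networks with at most $L_n$ hidden layers, width at most $N_n$, parameters bounded by $B_n$, and sup norm on $\mathcal X$ at most $F$. We identify a network $h$ with its parameter vector $\theta(h)$, and write $\|h\|_0$ for its number of nonzero parameters.

The penalty is $J_n(h)=\sum_j\pi_n(|\theta_j(h)|)$, where $\pi_n$ is non-decreasing, $\pi_n(0)=0$, and $\pi_n=\lambda_n$ on $(\tau_n,\infty)$. Throughout,
$$L_n\asymp\log N_n\asymp\log B_n\asymp\log n,\qquad \tau_n\le\bar\tau_n:=\frac1{2n(L_n+1)(N_n+1)^{L_n+1}B_n^{L_n}}. \tag{2.1}$$
For a weight function $w:\mathcal X\to[0,\Gamma]$, let
$$\widehat h_w\in\operatorname*{argmin}_{h\in\mathcal H_n}\Big\{\frac1n\sum_{t=1}^nw(X_t)\,\ell(Y_t-h(X_t))+J_n(h)\Big\}.$$
As in [10], a minimizer is assumed to exist. Ties are broken by a measurable rule that sees the data only through the criterion. The unweighted and reweighted estimators of [10] are $\widehat h_1$ and $\widehat h_r$.

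We call a tuning **admissible** if $n\lambda_n/\log^2n\to\infty$. Every penalty level used for regression in [10] is admissible.

## 3 Unweighted and reweighted SPDNN estimators and exact $L_2(\mathbb Q_{X_0})$ rates

### 3.1 Some preliminary results

For a sufficiently large constant $A$, set
$$T_n=\min\{k\ge1:\phi(k)\le\exp(-A\log^2n)\}.$$
Given a weight function $w$, put
$$\omega_k=\sup\big\{|w(x)-w(x')|:|x-x'|\le\phi(T_n+k)^{1/2}\big\},\qquad k\ge0 .$$
The first result separates the effect of the networks from that of the weights.

**Theorem 3.1.** *Assume (B1) and (B2). There is a constant $C_*$ such that, for $\lambda_n\ge C_*T_n\log^2n/n$,*
$$\mathbb E\|\widehat h_w-h_0\|_w^2\lesssim\inf_{g\in\mathcal H_n}\big\{\|g-h_0\|_w^2+\lambda_n(\|g\|_0+1)\big\}+\frac1n\sum_{k=0}^{n-1}\omega_k .$$
*If $w\ge\Upsilon$, the last term can be replaced by $\frac1n\big(\sum_{i\ge0,\,2^i\le n}2^{i/2}\omega_{2^i-1}\big)^2$.*

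The factor $\log^2n$ in the penalty is recovered by storing about $\log^2n$ bits in each parameter.

**Proposition 3.1.** *There is $L_0=L_0(s,d)$ with the following property. Let $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$ and $n^{d/(4s+2d)}\le K\le n^{d/(2s+d)}$. Then some ReLU network $g$, with depth at most $L_0\log n$ and parameters of size $O(K)$, satisfies*
$$\|g-h_0\|_\infty\lesssim K^{-s/d},\qquad \mathrm{width}(g)+\|g\|_0\lesssim K/\log^2n .$$

### 3.2 Matching upper and lower bounds

We use the architecture of [10], with the constant in the depth made explicit:
$$L_n\ge L_0\log n,\qquad N_n\gtrsim\varphi(n)^{\frac d{2s+d}},\qquad B_n\gtrsim\varphi(n)^{\frac{4(s+d)}{2s+d}}. \tag{3.1}$$

**Theorem 3.2.** *Let $\phi(k)=c\exp(-bk^\varrho)$ with $b,c,\varrho>0$, let $\varphi(n)=n/(\log n)^{2/\varrho}$, and assume (3.1). For $\lambda_n=C\log^2n/\varphi(n)$ with $C$ large enough, and for both losses,*
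$$\sup_{\mathcal M_\alpha}\mathbb E\|\widehat h_1-h_0\|_{2,\mathbb Q}^2\asymp\varphi(n)^{-\beta}, \tag{3.2}$$
$$\sup_{\mathcal M_\alpha}\mathbb E\|\widehat h_r-h_0\|_{2,\mathbb Q}^2\asymp\varphi(n)^{-\beta}+n^{-\alpha\varrho}, \tag{3.3}$$
$$\sup_{\mathcal M_\alpha^+}\mathbb E\|\widehat h_r-h_0\|_{2,\mathbb Q}^2\asymp\varphi(n)^{-\beta}+n^{-2\alpha\varrho}. \tag{3.4}$$
*The three lower bounds hold for every admissible tuning, and already for $X_0$ uniform on $\mathcal X$.*

By (3.2), the unweighted bound of [10] can be improved by exactly its factor $(\log\varphi(n))^\nu$. Lowering the penalty to the level suggested by [29] brings no further gain.

By (3.4) with $\alpha=0$, the reweighted estimator is not uniformly consistent over ratios with values in $[1/2,3/2]$. Hence the $\mathcal C$-mixing entries of [10, Table 1] for the known ratio, truncated or not, need a regularity condition on $r$. This does not contradict the theorems of [10] for processes that satisfy their Bernstein assumption uniformly over bounded measurable functions. It shows that geometric $\mathcal C$-mixing does not supply that assumption.

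**Remark 3.1.** The lower bound $n^{-\alpha\varrho}$ is proved with noise independent of the whole design. For the lower bounds $\varphi(n)^{-\beta}$ and $n^{-2\alpha\varrho}$, the noise is i.i.d. and $\xi_t$ is independent of $X_t$ for each $t$, but the two sequences are not independent. The model of [10] allows this.

## 4 Slower mixing rates

Under polynomial absolute regularity, DNN estimators still have polynomial rates; see [13], [4]. The situation is different for $\mathcal C$-mixing.

**Theorem 4.1.**

1. *Suppose that $\log(1/\phi(k))/\log^2k\to\infty$ and that (3.1) holds with $\varphi(n)=n$. For $\lambda_n=C_*T_n\log^2n/n$,*
$$\sup_{\mathcal M_0}\mathbb E\|\widehat h_1-h_0\|_{2,\mathbb Q}^2\lesssim(T_n/n)^\beta=n^{-\beta+o(1)} .$$
2. *Suppose that $\log(1/\phi(k))/\log^2k\to0$. For every architecture (2.1) and every admissible tuning,*
$$\sup_{\mathcal M_0}\mathbb E\|\widehat h_1-h_0\|_{2,\mathbb Q}^2\ge n^{-o(1)} .$$
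*If $\phi(k)=ck^{-\varrho}$, this supremum is $\gtrsim(\log n)^{-6s/d}$, however large $\varrho$ is. Both lower bounds hold with $r\equiv1$, with $X_0$ uniform, and with noise independent of the whole design.*

In the second part, the fine digits of the covariate carry a copy of $h_0$, in a code that changes slowly. A very small network reads this copy, and the penalty then excludes every network large enough to approximate $h_0$ itself. In particular, the polynomial SPDNN rate listed in [11, Table 1] for polynomially $\mathcal C$-mixing processes does not hold uniformly over the class. (Their tuning is admissible and satisfies (2.1) for $\varrho\ge4$.)

## 5 Some applications and examples

**1. The Bernoulli autoregression.** The hard models above depend on $n$. Reweighting also fails on one fixed classical process [1].

**Proposition 5.1.** *Let $d=1$ and $X_t=(X_{t-1}+e_t)/2$, with $(e_t)$ i.i.d. uniform on $\{0,1\}$. Let the noise be independent of $(X_t)$. Then $(Z_t)$ is geometrically $\mathcal C$-mixing with $\varrho=1$. For each positive sequence $\varepsilon_n\to0$ there is a continuous ratio $r\le4$ such that, whatever the tuning, some $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$ satisfies*
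$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\,\mathbb E\|\widehat h_r-h_0\|_{2,\mathbb Q}^2=\infty .$$

**2. Pre-trained weights.** Let $w$ be a network of $\mathcal H_n$, fitted on an independent sample and clipped to $[\Upsilon,\Gamma]$. Its Lipschitz constant is $\exp(O(\log^2n))$, so $\omega_k\le1/n$ when $A$ is large. Also $\|\cdot\|_{2,\mathbb Q}^2\le(\Gamma/\Upsilon)\|\cdot\|_w^2$. In the setting of Theorem 3.2, Theorem 3.1 and Proposition 3.1 therefore give the rate $\varphi(n)^{-\beta}$ for every bounded $r$. So fitted weights can be polynomially better than the true ones.

**3. Kernel smoothing.** A standard covariance computation, as in [5], shows that our lower bounds are properties of the estimators and not of the statistical problem.

**Proposition 5.2.** *Let $X_0$ be uniform, $Y_0$ bounded, $\mathbb E[\xi_0\mid X_0]=0$ and $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$. If (B2) holds with $\sum_k\phi(k)^{d/(d+1)}<\infty$, then a kernel estimator has $L_2(\mathbb Q_{X_0})$ risk $O(n^{-\beta})$ for every target law.*

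Table 1 collects the rates.

*Table 1: worst-case rates under geometric $\mathcal C$-mixing. In each case the bound listed in [10] is $n^{-\beta}(\log n)^{3+2/\varrho}$.*

| Estimator | Class | Exact rate |
|---|---|---|
| Unweighted | $\mathcal M_\alpha$ | $n^{-\beta}(\log n)^{2\beta/\varrho}$ |
| Reweighted | $\mathcal M_\alpha$ | $n^{-\beta}(\log n)^{2\beta/\varrho}+n^{-\alpha\varrho}$ |
| Reweighted | $\mathcal M_\alpha^+$ | $n^{-\beta}(\log n)^{2\beta/\varrho}+n^{-2\alpha\varrho}$ |

## 6 Conclusion and outlook

Under $\mathcal C$-mixing, the effective number of observations depends on the finest scale that the estimator can resolve. The networks resolve the scale $\exp(-c\log^2n)$. This explains both the factor $(\log n)^{2/\varrho}$ and the threshold of Theorem 4.1. Exact weights can resolve every scale, and their modulus of continuity determines the additional loss.

The following cases are not settled here.

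1. Penalty levels $\lambda_n=O(\log^2n/n)$, for which only the lower bound $n^{-\alpha\varrho}$ and Proposition 5.1 are proved.
2. The exact exponent at the boundary $\log(1/\phi(k))\asymp\log^2k$.
3. Other seminorms, such as total variation, and other activation functions.

## 7 Proofs of the main results

### 7.1 Some auxiliary lemmas

Let $S(h)$ be the number of parameters of $h$ with modulus above $\tau_n$. Then $\lambda_nS(h)\le J_n(h)\le\lambda_n\|h\|_0$. Every $h\in\mathcal H_n$ has Lipschitz constant at most $\Lambda_n=((N_n+1)B_n)^{L_n+1}=\exp(O(\log^2n))$.

**Lemma 7.1.** *(a) For $S\ge0$, the set $\{h\in\mathcal H_n:S(h)\le S\}$ contains a $1/n$-net $\mathcal N_S$ for the sup norm, with $\log\#\mathcal N_S\le C(S+1)\log^2n$.*

*(b) Let $S\ge1$ and $\Delta=(S\log^2n)^{-s/d}\ge n^{-2/3}$. There is $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$ with $\|h_0\|_\infty\lesssim\Delta$ such that $\|h-h_0\|_2\gtrsim\Delta$ for all $h\in\mathcal H_n$ with $S(h)\le S$.*

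*Proof.* (a) Pad all hidden layers to width $N_n$, and let $R=(N_n+1)B_n$. The outputs of layer $k$ are bounded by $R^k$. By induction, changing every parameter by at most $u$ changes these outputs by at most $k(N_n+1)R^{k-1}u$.

Set to zero the parameters of modulus at most $\tau_n$, and round the others toward zero to multiples of $\bar\tau_n$. This changes $h$ by at most $1/(2n)$. The result is determined by the depth and by at most $S$ positions and values. Each position and value has $\exp(O(\log^2n))$ possibilities. Keep one member of the set for each result.

(b) Place disjoint smooth bumps of height $\asymp k^{-s}$ on the $k^d$ cubes of side $1/k$. By the Varshamov–Gilbert bound [27, Lemma 2.9], sums of these bumps give at least $2^{k^d/8}$ members of $\mathcal C^s(\mathcal X,\mathcal K)$ at mutual $L_2$ distance at least $4ck^{-s}$. Choose $k^d\asymp S\log^2n$ so that they outnumber $\mathcal N_S$. One of them is then at distance at least $2ck^{-s}$ from $\mathcal N_S$. Finally, $1/n\le ck^{-s}$. ∎

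For $g,h\in\mathcal H_n$, a weight $w$ and an integer $T\ge1$, define
$$\Phi_h(x,y)=\ell(y-h(x))-\ell(y-g(x))-\frac{(h(x)-g(x))^2}{4\kappa},\qquad \bar\nu f=\frac1n\sum_{t=1}^n\mathbb E[w(X_t)f(Z_t)\mid\mathcal F_{t-T}].$$
We use regular conditional laws, so that $\bar\nu$ is a random measure of mass at most $\Gamma$.

**Lemma 7.2.** *Let $(Z_t)$ be any process, stationary or not, and let $g$ be non-random. There is $C_*$ such that, for $\lambda_n\ge C_*T\log^2n/n$ and $z\ge0$, with probability at least $1-e^{-z}$,*
$$\bar\nu\Phi_{\widehat h_w}+\tfrac12\lambda_nS(\widehat h_w)\le\lambda_n\|g\|_0+C_*T(\log^2n+z)/n .$$

*Proof.* Fix $h$ and put $G_t=w(X_t)[\ell(Y_t-h(X_t))-\ell(Y_t-g(X_t))]$. Then $|G_t|\le C$ and $G_t^2\le Cw(X_t)(h-g)^2(X_t)$. Let
$$A_t=\mathbb E[w(X_t)\Phi_h(Z_t)\mid\mathcal F_{t-T}]-G_t .$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb E[e^{uA_t}\mid\mathcal F_{t-T}]\le1$ for a small constant $u>0$.

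The variable $A_t$ is $\mathcal F_t$-measurable. Hence $\mathbb E\exp(u\sum A_t)\le1$ when the sum runs over one residue class modulo $T$. By convexity, $\mathbb E\exp(\frac uT\sum_{t=1}^nA_t)\le1$.

Apply Markov's inequality to each member of $\mathcal N_S$, with failure probability $2^{-S-1}e^{-z}/\#\mathcal N_S$, and sum over $S\ge0$. Passing from the nets to $\mathcal H_n$ costs $O(1/n)$. So, with probability at least $1-e^{-z}$, every $h\in\mathcal H_n$ satisfies
$$\bar\nu\Phi_h\le\frac1n\sum_tG_t+\frac{CT}n\big((S(h)+1)\log^2n+z\big).$$
For $h=\widehat h_w$, the first term on the right is at most $\lambda_n\|g\|_0-\lambda_nS(h)$. Take $C_*=2C$. ∎

For an integer $D\ge0$, define the zigzag $\zeta_D(x)=\mathrm{dist}(2^Dx_1,2\mathbb Z)\in[0,1]$.

**Lemma 7.3.** *Fix $\delta\in(0,1)$. Below, only the constants in the sizes of the parameters depend on $\delta$.*

*(a) The function $\zeta_D$ on $\mathcal X$ is a network with at most $L_n/4$ layers and $O(L_n2^{9D/L_n})$ nonzero parameters, of size $O(2^{9D/L_n})$.*

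*(b) A network with $O(1)$ layers and $O(\sqrt M)$ nonzero parameters, of size $O(M)$, maps $[i,i+1-\delta]$ to $i$ for all integers $0\le i<M$.*

*(c) Let $b_0,\dots,b_{M-1}\in\{0,1\}$ and let $p\ge1$ be an integer. A network $\Psi:\mathbb R\to[0,1]$ with $O(p)$ layers and $O(M/p^2+p2^p)$ nonzero parameters, of size $O(M+3^p)$, maps $[i,i+1-\delta]$ to $b_i$ for all $i$.*

*Proof.* A continuous piecewise linear function with $k$ breakpoints needs one hidden layer and $O(k+1)$ parameters. These are given by its breakpoints and its jumps of slope. Storing a real value, or carrying it through a layer, costs $O(1)$ parameters.

(a) On $[0,1]$ we have $\zeta_{p+q}=\zeta_p\circ\zeta_q$, and $\zeta_p$ has $2^p$ pieces of slope $\pm2^p$. Compose $\lfloor L_n/8\rfloor$ zigzags, each of order at most $9D/L_n+1$ and each using two layers.

(b) For an integer $P$, write $i=aP+j$ with $0\le j<P$. Functions with $O(M/P+1)$ breakpoints map $u\in[aP,(a+1)P-\delta]$ to $u-aP$ and to any prescribed value depending on $a$. A function with $O(P)$ breakpoints then maps $u-aP$ to $j$. Take $P=\lceil\sqrt M\rceil$ and output $aP+j$.

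(c) Pad the bits with zeros. Use the construction in (b) with $P=p^2$ to compute $j$ and
$$z=\sum_{l=0}^{p^2-1}2b_{ap^2+l}\,3^{-l-1}.$$
On the Cantor set, deleting the first $q$ ternary digits is an affine map on each of $2^q$ intervals. These intervals are at least $3^{-q}$ apart. So the map extends to a $[0,1]$-valued piecewise linear function $\Sigma_q$ with $2^{q+1}$ breakpoints and slopes of modulus at most $3^q$.

For an integer $j$, the quantity $e=(j-q+1)_+-(j-q)_+$ equals $\mathbf 1_{j\ge q}$. The step
$$(z,j)\mapsto\big((\Sigma_q(z)+e-1)_++(z-e)_+,\ j-qe\big)$$
deletes $q$ digits and lowers $j$ by $q$ when $j\ge q$. It does nothing otherwise. Apply it $p$ times with $q=p$, and then $p$ times with $q=1$. The leading digit of $z$ is now $2b_i$. Output $(3z-1)_+-(3z-2)_+$. ∎

### 7.2 Proof of Theorem 3.1

Fix $g\in\mathcal H_n$. Take $T=T_n$, and put $\nu f=\mathbb E[w(X_0)f(Z_0)]$. By (B1),
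$$\nu\Phi_h\ge\frac1{2\kappa}\|h-h_0\|_w^2-C\|g-h_0\|_w^2. \tag{7.1}$$

**1. Comparison of $\bar\nu$ and $\nu$.** We have $|\Phi_h|\lesssim|h-g|$ and $\mathrm{Lip}(\Phi_h)\lesssim\Lambda_n$. Both losses are affine on $(-\infty,-\tau]$ and on $[\tau,\infty)$. Hence $\Phi_h$ is unchanged when $y$ is clipped to $[-F-\tau,F+\tau]$.

Take a regular grid $z_1,\dots,z_G$ of mesh $\asymp1/(n\Lambda_n)$ on $\mathcal X\times[-F-\tau,F+\tau]$. Let $\psi_1,\dots,\psi_G$ be its tensor-product hat functions, composed with the clipping. They sum to one, $\mathrm{Lip}(\psi_j)\lesssim n\Lambda_n$, and $G\lesssim(n\Lambda_n)^{d+1}$. Set
$$p_j=\mathbb E\psi_j(Z_0),\qquad q_j=\nu\psi_j,\qquad q_j'=q_j+\frac1{n^2G},\qquad \chi^2=\sum_j\frac{(\bar\nu\psi_j-q_j)^2}{q_j'} .$$
On the support of $\psi_j$ we have $|\Phi_h-\Phi_h(z_j)|\lesssim1/n$. By the Cauchy–Schwarz inequality, for all $h\in\mathcal H_n$,
$$|\bar\nu\Phi_h-\nu\Phi_h|\lesssim\frac1n+\chi\Big(\sum_j\Phi_h(z_j)^2q_j'\Big)^{1/2}\lesssim\frac1n+\chi\Big(\|h-g\|_w+\frac1n\Big).$$
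Together with (7.1), this gives
$$\|h-h_0\|_w^2\lesssim(\bar\nu\Phi_h)_++\|g-h_0\|_w^2+\chi^2+1/n .$$
Integrating the tail bound of Lemma 7.2, we obtain
$$\mathbb E\|\widehat h_w-h_0\|_w^2\lesssim\|g-h_0\|_w^2+\lambda_n(\|g\|_0+1)+\mathbb E\chi^2. \tag{7.2}$$

**2. A conditional estimate.** Fix $k\ge0$ and let $u=\phi(T+k)^{1/2}$. The functions
$$w^+(x)=\sup_{x'}\{w(x')-\Gamma|x-x'|/u\},\qquad w^-(x)=\inf_{x'}\{w(x')+\Gamma|x-x'|/u\}$$
take values in $[0,\Gamma]$ and are $\Gamma/u$-Lipschitz. They satisfy $w-\omega_k\le w^-\le w\le w^+\le w+\omega_k$. If $A$ is large enough,
$$\phi(T+k)\|w^\pm\psi_j\|_{\mathcal C}\le Cun\Lambda_n\le\frac1{n^3G}.$$
Applying (B2) to $w^\pm\psi_j$ gives
$$\big|\mathbb E[w(X_t)\psi_j(Z_t)\mid\mathcal F_{t-T-k}]-q_j\big|\le\omega_kp_j+\frac1{n^3G}. \tag{7.3}$$

**3. General weights.** Fix $j$ and let $U_t=\mathbb E[w(X_t)\psi_j(Z_t)\mid\mathcal F_{t-T}]$. This variable is nonnegative, is $\mathcal F_{t-T}$-measurable and has mean $q_j$. So (7.3) gives
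$$\mathrm{Cov}(U_t,U_{t+k})\le q_j\Big(\omega_kp_j+\frac1{n^3G}\Big).$$
Since $\bar\nu\psi_j=\frac1n\sum_tU_t$ and $\sum_jp_j=1$, we get $\mathbb E\chi^2\le\frac2n\sum_{k<n}\omega_k+2n^{-3}$.

**4. Weights bounded below.** We use a dyadic decomposition, in the manner of [20]. Put
$$U_{t,i}=\mathbb E[U_t-q_j\mid\mathcal F_{t-T-2^i+1}],\qquad I=\lfloor\log_2n\rfloor .$$
Now $p_j\le q_j/\Upsilon$. By (7.3), the $L_2$ norm of $U_{t,i}$ is at most $a_iq_j'$, where $a_i=\omega_{2^i-1}/\Upsilon+1/n$. Write
$$U_t-q_j=\sum_{i=0}^{I-1}(U_{t,i}-U_{t,i+1})+U_{t,I}.$$
The $i$-th difference has $L_2$ norm at most $a_iq_j'$, and its values at times $t,t'$ are orthogonal when $|t-t'|\ge2^i$. Using also $2^{I+1}>n$ for the last term,
$$\big(\mathbb E(\bar\nu\psi_j-q_j)^2\big)^{1/2}\le q_j'\sum_{i=0}^I(2^{i+1}/n)^{1/2}a_i .$$
As $\sum_jq_j'\le\Gamma+1$, we obtain $\mathbb E\chi^2\lesssim\frac1n\big(\sum_{i\le I}2^{i/2}\omega_{2^i-1}\big)^2+n^{-2}$. Inserting the two bounds in (7.2) proves the theorem. ∎

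### 7.3 Proof of Proposition 3.1

Choose an integer $R>s$ with $(d+1)/R\le d/(8s+4d)$. Then $n^{(d+1)/R}\le\sqrt K$. We use two known facts.

- Extend $h_0$ to $\mathbb R^d$ and expand it in compactly supported wavelets [17]. On $\mathcal X$,
$$h_0(x)=\sum_{l\ge0}\sum_\psi\sum_{k\in\mathbb Z^d}c_{l,\psi,k}\,\psi(2^lx-k),\qquad |c_{l,\psi,k}|\lesssim2^{-ls}.$$
Here $\psi$ runs over finitely many $C^R$ functions supported in $[0,q-1]^d$, for some integer $q$.
- A fixed $C^R$ function on a box of $\mathbb R^{d+1}$ is uniformly within $1/n$ of a ReLU network with $O(\log n)$ layers and $O(n^{(d+1)/R}\log n)$ bounded nonzero parameters [22, Theorem 5].

Choose $l_*$ with $2^{l_*d}\asymp K$, and drop the levels $l>l_*$. Round the coefficients of level $l\le l_*$ toward zero to multiples of $2^{-l_*s-(l_*-l)}$. Since the supports have bounded overlap, the total error is $O(K^{-s/d})$. Each rounded coefficient is an affine function of $O(l_*-l+1)$ bits.

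Fix $l$, $\psi$ and a residue $k_0$ of $k$ modulo $q$, and put $y=2^lx-k_0$. The corresponding terms add up to $\sum_{a\in\mathbb Z^d}c_a\psi(y-qa)$, with $O(2^{ld})$ relevant coefficients $c_a$.

Let $\delta=1/(2d+1)$ and $v\in\{0,\delta,\dots,2d\delta\}$. Lemma 7.3(b), rescaled and applied in each coordinate, gives a network with $O(2^{l/2})$ parameters that returns $a$ whenever
$$y-qa\in[v+\delta-1,\ q-1+v]^d. \tag{7.4}$$
In that case the sum equals $c_a\psi(y-qa)$. Number the values of $a$ by an affine map. Read each bit of $c_a$ by Lemma 7.3(c), with $p=\lfloor\frac14\log_2K\rfloor$. Then apply a network that approximates $(c,u)\mapsto c\,\psi(u)$ within $1/n$.

Condition (7.4) fails for all $a$ only if some coordinate of $y$ lies in $(q-1+v,\,q-1+v+\delta)$ modulo $q$. For given $x$, this happens for at most $d$ of the $2d+1$ values of $v$. The median of the $2d+1$ outputs is therefore within $1/n$ of the sum for every $x$. A median is computed by a network of fixed size.

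Run these networks in parallel for all $(l,\psi,k_0)$ and add their outputs. The additional error is $O(\log n/n)$, the depth is $O(\log n)$, and the parameters have size $O(K)$. Their number is at most a constant times
$$\sum_{l\le l_*}\Big[(l_*-l+1)\Big(\frac{2^{ld}}{p^2}+p2^p\Big)+\sqrt K\log n\Big]\lesssim\frac K{\log^2n}.$$
After idle neurons are removed, the width obeys the same bound. ∎

### 7.4 A family of $\mathcal C$-mixing processes

**The noise.** Let $\tau'=\tau$ for the quantile loss and $\tau'=1/2$ for the Huber loss. For $|v|\le1$, put
$$f_0=\frac{\tau'}{1-\tau'}\mathbf 1_{[\tau'-1,0)}+\frac{1-\tau'}{\tau'}\mathbf 1_{[0,\tau']},\qquad f_v(y)=f_0(y)\big(1+v(\tau'-\mathbf 1_{y<0})\big).$$
The density $f_0$ has mean zero and $\tau'$-quantile zero. It is symmetric in the Huber case. The densities $f_v$ are affine in $v$, and are bounded above and below on $[\tau'-1,\tau']$ uniformly in $v$.

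Let $m(v)$ be the mean of $f_v$ in the Huber case, and its $\tau$-quantile otherwise. Then $|m(v)|\le1$, $|m(v)|\asymp|v|$, and, for $\kappa$ large and $|u|\le2F$,
$$\kappa^{-1}(u-m(v))^2\le\int[\ell(y-u)-\ell(y-m(v))]f_v(y)\,dy\le\kappa(u-m(v))^2. \tag{7.5}$$
Indeed, the Huber loss is quadratic on the range concerned, and there $m(v)=v/8$. For the quantile loss the integral equals $\int_{m(v)}^u(F_v-\tau)$, where $F_v$ is the distribution function of $f_v$. Moreover $F_v(0)=\tau-v\tau(1-\tau)$, and $m(v)$ stays away from the ends of the support.

**The process.** Let $\mu$ be the law of $(X,\xi)$, with $X$ uniform on $\mathcal X$ and $\xi\sim f_0$ independent of $X$. Given $D$, put
$$\bar X=(2^{-D}\lfloor2^DX^{(1)}\rfloor,X^{(2)},\dots,X^{(d)}),\qquad V=\zeta_D(X).$$
Under $\mu$, the variable $V$ is uniform on $[0,1]$ and independent of $(\bar X,\xi)$. The pair $(\bar X,V)$ determines $X$, and $|X-\bar X|\le2^{-D}$.

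Consider a random *key* $\eta$ and laws $\mu_\eta$ for $(X,\xi)$ such that:

(a) the average of $\mu_\eta$ over $\eta$ is $\mu$;

(b) $(\bar X,\xi)$ has the same law under every $\mu_\eta$ as under $\mu$.

Cut $\mathbb Z$ into blocks of length $T$, with a uniformly random offset, and give the blocks independent keys. Let $\eta_t$ be the key at time $t$. Given the offset and the keys, draw $(X_t,\xi_t)\sim\mu_{\eta_t}$ independently. Define $Y_t$ by (1.1), with $h_0\in\mathcal C^s(\mathcal X,\mathcal K)$.

**Lemma 7.4.** *This process is stationary and ergodic, $(X_0,\xi_0)\sim\mu$, the noise is i.i.d., and (B1) holds. For a suitable constant $C_0$, (B2) holds when*
$$D=\big\lceil(s\wedge1)^{-1}\log_2(C_0/\phi(T))\big\rceil. \tag{7.6}$$

*Proof.* The random offset gives stationarity. Given the offset, the blocks are i.i.d. So the time average of a bounded cylinder function converges to its mean over all $T$ offsets, which gives ergodicity. The marginal law follows from (a), the i.i.d. property from (b), and (B1) from (7.5) with $v=0$.

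For $k\ge T$, the variable $Z_k$ is independent of $\mathcal F_0$, so $\phi_{\mathcal C}(k)=0$. Now let $\|f\|_{\mathcal C}\le1$. Replacing $X$ by $\bar X$ in $f(X,h_0(X)+\xi)$ changes it by $O(2^{-D(s\wedge1)})$. By (b), its means under $\mu_\eta$ and $\mu$ differ by at most $C_02^{-D(s\wedge1)}\le\phi(T)$. Hence $\phi_{\mathcal C}(k)\le\phi(T)\le\phi(k)$ for $1\le k<T$. ∎

Below, $D$ is always given by (7.6).

Suppose that under $\mu_{\eta_t}$ the noise has conditional density $f_{v_t(x)}$ given $X=x$. Put
$$h_t=h_0+m\circ v_t,\qquad \mathcal E(h)=\frac1n\sum_{t=1}^n\int(h-h_t)^2d\mu_{\eta_t}.$$
Condition on the offset and the keys, and let $g\in\mathcal H_n$ depend on them. The observations are then independent. Apply Lemma 7.2 with lag one and $z=1$, and use (7.5) as in (7.1). For any admissible tuning, with conditional probability at least $1/2$,
$$\mathcal E(\widehat h_1)+\lambda_nS(\widehat h_1)\le C\Big(\mathcal E(g)+\lambda_n\|g\|_0+\frac{\log^2n}n\Big). \tag{7.7}$$

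### 7.5 Proof of Theorem 3.2

**1. Upper bounds.** Here $T_n\asymp(\log n)^{2/\varrho}$. Apply Proposition 3.1 with $K=(n/T_n)^{d/(2s+d)}$. By (3.1), the resulting network belongs to $\mathcal H_n$. The infimum in Theorem 3.1 is then at most a constant times
$$K^{-2s/d}+KT_n/n\asymp(T_n/n)^\beta. \tag{7.8}$$
For $w=1$ we have $\omega_k=0$ and $\|\cdot\|_{2,\mathbb Q}^2\le\Gamma\|\cdot\|_w^2$. This gives the upper bound in (3.2).

For $w=r$, (B3) gives $\omega_k\lesssim(k+1)^{-\alpha\varrho}$. The two remainder terms of Theorem 3.1 are respectively $O(n^{-\alpha\varrho}+\log n/n)$ and $O(n^{-2\alpha\varrho}+\log^2n/n)$. This gives the upper bounds in (3.3) and (3.4).

**2. The lower bound $\varphi(n)^{-\beta}$.** We take $r\equiv1$, so that this step serves all three statements. The idea is to add to the signal a spurious pattern, visible only in $V$, which a network can fit more cheaply than it can fit $h_0$.

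*The model.* Let $a>0$ and $\delta\in(0,1/80]$ be small constants, and let $M_0$ be a large one. They are chosen in this order. Put
$$T=\lfloor(a\log^2n)^{1/\varrho}\rfloor,\qquad M=\lceil M_0(n/T)^{d/(2s+d)}\rceil,\qquad\varepsilon=\delta MT/n .$$
Then $D\le Ca\log^2n$, $M\to\infty$ and $\varepsilon\to0$.

Cut $[0,\varepsilon]$ into equal intervals $I_1,\dots,I_M$, and let $I_0=(\varepsilon,1]$. Let $\mathrm{side}(v)$ equal $0$ on $I_0$, $+1$ on the left half of every other interval, and $-1$ on its right half.

The key is $\eta=(i,\sigma)$. The index $i$ is drawn with probability equal to the length of $I_i$, and $\sigma$ is an independent fair sign. Under $\mu_{(i,\sigma)}$, the variable $\bar X$ keeps its law, $V$ is independent of it and uniform on $I_i$, and $\xi$ has conditional density $f_{\sigma\,\mathrm{side}(V)}$. Averaging over the key gives (a). Averaging over $V$ gives (b).

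*Typical keys.* Call a time $t\in\{1,\dots,n\}$ *active* if its index is not $0$. Call an active time *shared* if another block meeting $\{1,\dots,n\}$ has the same index. Let $\mathcal U$ be the set of active times that are not shared.

The proportion of active times has mean $\varepsilon$ and variance at most $\varepsilon T/n=o(\varepsilon^2)$. The proportion of shared times has mean at most $\varepsilon(n/T+1)\varepsilon/M\le2\delta\varepsilon$. So, with probability at least $1/2$, the first proportion lies in $[\varepsilon/2,2\varepsilon]$ and the second is at most $20\delta\varepsilon$. Condition on such keys and offset. Then $\#\mathcal U\ge n\varepsilon/4$.

*The competitor.* Attach a bit to each of the $2M$ half-intervals. If $I_i$ is used by exactly one block, with sign $\sigma$, the bit is $1$ on the half where $\sigma\,\mathrm{side}=1$ and $0$ on the other half. All remaining bits are $0$.

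Take $\Psi$ from Lemma 7.3(c) for these bits, with $p=\lfloor a\log n\rfloor$. With $u=2M\zeta_D(x)/\varepsilon$ and $e=(u-2M+\delta)_+/\delta$, set
$$g(x)=m(1)\,(\Psi(u)-e)_++m(-1)\,(1-\Psi(u)-e)_+ .$$
Then $|g|\le1$, and $g=0$ when $V\in I_0$. For $t\in\mathcal U$, we have $g=h_t-h_0$ outside a set of $\mu_{\eta_t}$-probability at most $\delta$.

Choose $a$ so small that $g$ has at most $L_n$ layers, and that $2^{9D/L_n}$ and $3^p$ are at most $n^{d/(4s+2d)}$. By Lemma 7.3, the parameters of $g$ have size $O(n)$, and
$$\|g\|_0\le S_0:=C_aM/\log^2n .$$
By (3.1), $g\in\mathcal H_n$.

Suppose for the moment that $\|h_0\|_\infty^2\le\delta\varepsilon$. Then $\mathcal E(g)\le C\delta\varepsilon$. By (7.7), with conditional probability at least $1/2$,
$$\mathcal E(\widehat h_1)+\lambda_nS(\widehat h_1)\le C_1(\delta\varepsilon+\lambda_nS_0), \tag{7.9}$$
where $C_1\ge1$ depends on neither $\delta$ nor $M_0$.

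We now take $h_0$ from Lemma 7.1(b) with $S=2C_1S_0$. This is allowed because $M^{s/d}\lesssim\sqrt n$, and the choice does not involve the keys. We have $\|h_0\|_\infty^2\le C'M^{-2s/d}$, with $C'$ independent of $M_0$. This is at most $\delta\varepsilon=\delta^2MT/n$ once $M_0$ is large, as required.

*Large penalty.* If $\lambda_nS_0\ge\delta\varepsilon$, then (7.9) gives $S(\widehat h_1)\le2C_1S_0$. By the choice of $h_0$, we get $\|\widehat h_1-h_0\|_2^2\gtrsim M^{-2s/d}$.

*Small penalty.* If $\lambda_nS_0<\delta\varepsilon$, then $\mathcal E(\widehat h_1)\le2C_1\delta\varepsilon$. Let $m_*=\min(|m(1)|,|m(-1)|)>0$. For $t\in\mathcal U$, we have $|h_t-h_0|\ge m_*$ almost surely under $\mu_{\eta_t}$. Hence, for $\delta$ small enough,
$$\frac1n\sum_{t\in\mathcal U}\int(\widehat h_1-h_0)^2d\mu_{\eta_t}\ge\frac{m_*^2\varepsilon}8-2C_1\delta\varepsilon\ge\frac{m_*^2\varepsilon}{16}.$$
Each interval $I_i$ is used by at most $T$ times of $\mathcal U$. So the covariate marginal of $\frac1n\sum_{t\in\mathcal U}\mu_{\eta_t}$ has Lebesgue density at most $(T/n)(M/\varepsilon)=1/\delta$. Therefore $\|\widehat h_1-h_0\|_2^2\ge m_*^2\delta\varepsilon/16$.

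In both cases, with probability at least $1/4$, the squared error is $\gtrsim(T/n)^\beta\asymp\varphi(n)^{-\beta}$.

**3. The lower bound $n^{-\alpha\varrho}$.** In this step and the next, $T=2n$. Then $D\asymp n^\varrho$, and the whole sample lies in one block with probability at least $1/2$. For $u=|x-x'|>0$,
$$|\zeta_D(x)-\zeta_D(x')|\le\min(1,2^Du)\le C_\alpha D^\alpha(\log(e/u))^{-\alpha}. \tag{7.10}$$
The last inequality is clear for $u\ge2^{-D}$. For $u=2^{-D}e^{-z}$ with $z>0$, it follows from the boundedness of $e^{-z}(2+z)^\alpha$.

Let $\eta$ be uniform on $\{0,1\}$. Under $\mu_\eta$, the pair $(\bar X,\xi)$ keeps its law, and $V$ is independent of it and uniform on $[\eta/2,(\eta+1)/2]$. Then (a) and (b) hold, and the noise is independent of the design. With $\varepsilon=D^{-\alpha}$, put
$$r(x)=(1-\varepsilon/4)\,8(x_1-\tfrac12)_++\varepsilon\,(2\zeta_D(x)-1)_+ .$$
This function integrates to one and is at most $4$. It satisfies (B3) by (7.10).

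Fix a nonzero $h_*\in\mathcal C^s(\mathcal X,\mathcal K)$ supported in $\{x_1\le1/2\}$. Since $\int h_*^2(2\zeta_D-1)_+\to\frac14\int h_*^2$, we have $\|h_*\|_{2,\mathbb Q}^2\gtrsim\varepsilon$.

With probability at least $1/4$, the key is $0$ throughout the sample. Every observation with first coordinate at most $1/2$ then has weight zero. On this event the criterion, and so $\widehat h_r$, is the same for $h_0=h_*$ and for $h_0=-h_*$. Since
$$\|\widehat h_r-h_*\|_{2,\mathbb Q}^2+\|\widehat h_r+h_*\|_{2,\mathbb Q}^2\ge2\|h_*\|_{2,\mathbb Q}^2,$$
one of the two risks is $\gtrsim\varepsilon\asymp n^{-\alpha\varrho}$.

**4. The lower bound $n^{-2\alpha\varrho}$.** By Step 2, we may assume $2\alpha\varrho<1$. Let $\eta$ be a fair sign and $U=2V-1$. Under $\mu_\eta$, the covariate is uniform and $\xi$ has conditional density $f_{\eta U}$. Then (a) and (b) hold. Put
$$\varepsilon=c_0D^{-\alpha},\qquad r=1+\varepsilon(2\zeta_D-1),\qquad h_0\equiv-m(\varepsilon/3).$$
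For a small constant $c_0>0$, we have $1/2\le r\le3/2$, and the model belongs to $\mathcal M_\alpha^+$ by (7.10).

Condition on the key being $+1$ throughout the sample. This has probability at least $1/4$. The variable $U$ is uniform on $[-1,1]$ and independent of $\bar X$, so
$$\mathbb E[(1+\varepsilon U)f_U]=f_{\varepsilon/3}.$$
Thus, under the weighted law $r\,\mu_{+1}$, the noise has density $f_{\varepsilon/3}$ and is independent of $\bar X$. The response is $\xi-m(\varepsilon/3)$.

Every $h\in\mathcal H_n$ satisfies $|h(X)-h(\bar X)|\le\Lambda_n2^{-D}\le1/n$. Take $g=0$, $w=r$ and lag one in Lemma 7.2. Replacing $h(X)$ by $h(\bar X)$ and using (7.5), we get
$$\bar\nu\Phi_h\ge\frac1{2\kappa}\|h\|_{2,\mathbb Q}^2-\frac Cn .$$
The lemma then gives $\|\widehat h_r\|_{2,\mathbb Q}^2\lesssim\log^2n/n$ with conditional probability at least $1/2$. On that event,
$$\|\widehat h_r-h_0\|_{2,\mathbb Q}\ge|m(\varepsilon/3)|-C\log n/\sqrt n\gtrsim n^{-\alpha\varrho}.$$
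This completes the proof. ∎

### 7.6 Proof of Theorem 4.1

**1.** For every $\epsilon>0$, the hypothesis gives $\phi(\lceil n^\epsilon\rceil)\le\exp(-A\log^2n)$ for large $n$. So $T_n=n^{o(1)}$, and the argument leading to (7.8) applies.

**2.** We may replace $\phi(k)$ by $\min(\phi(k),1/k)$. Take $T=2n$. Then $D=o(\log^2n)$ and $2^{-D(s\wedge1)}\lesssim1/n$. By Lemma 7.3(a), for every $\eta\in[0,1]$ the function $g=\zeta_D-\eta$ belongs to $\mathcal H_n$, and
$$\|g\|_0\le S_0:=CL_n2^{9D/L_n}=n^{o(1)} .$$
Let $h_0$ be given by Lemma 7.1(b) with $S=C_2S_0$, for a large constant $C_2$. Then $\|h_0\|_\infty<1/4$.

Let the key $\eta$ be uniform on $[0,1]$. Under $\mu_\eta$, the pair $(\bar X,\xi)$ keeps its law, and
$$V=\eta+h_0(\bar X)\pmod 1 .$$
Conditions (a) and (b) hold, and the noise is independent of the design.

With probability at least $1/4$, the sample has a single key $\eta\in[1/4,3/4]$. Then $g(X)=h_0(\bar X)$ almost surely under $\mu_\eta$, so $\mathcal E(g)\lesssim n^{-2}$. By (7.7) and admissibility, $S(\widehat h_1)\le C_2S_0$ with conditional probability at least $1/2$. Hence
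$$\mathbb E\|\widehat h_1-h_0\|_2^2\gtrsim(S_0\log^2n)^{-2s/d}=n^{-o(1)} .$$
For polynomial $\phi$ we have $D=O(\log n)$, so $S_0=O(\log n)$. The bound becomes $(\log n)^{-6s/d}$. ∎

### 7.7 Proof of Proposition 5.1

The stationary law is uniform, and $X_k-2^{-k}X_0$ is independent of $\mathcal F_0$. Replacing $X_0$ by an independent copy shows that $\phi_{\mathcal C}(k)\lesssim2^{-(s\wedge1)k}$.

Put
$$G_n(x)=\frac1{2n}\sum_{i=0}^{4n^2-1}\cos(2\pi2^ix).$$
Since $2^iX_t=X_{t-i}$ modulo one, $|G_n(X_t)-G_n(X_{t-1})|\le1/n$. So on the event $E_n=\{G_n(X_0)\le-1\}$, we have $G_n(X_t)\le0$ for $1\le t\le n$.

By the Salem–Zygmund theorem [21], $G_n$ converges in law to $\mathcal N(0,1/2)$ under the uniform distribution on any subinterval of $[0,1]$. In particular, $\mathbb P(E_n)\ge1/20$ for large $n$.

For $k\ge2$, choose a nonzero smooth function $b_k$ supported in $(2^{-k},2^{-k+1})$, with $0\le b_k\le2^{-k}$ and $b_k\in\mathcal C^s(\mathcal X,2^{-k}\mathcal K)$. By the same theorem, there is $c_k>0$ such that $\int b_k^3\min(1,(G_n)_+)\ge c_k$ for large $n$. Choose an increasing sequence $n_k$ for which this inequality holds, $\mathbb P(E_{n_k})\ge1/20$, and $\varepsilon_{n_k}\le c_k/k$. Set
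$$r_1=\sum_{k\ge2}b_k\min(1,(G_{n_k})_+),\qquad r(x)=r_1(x)+\Big(1-\int r_1\Big)\,8(x-\tfrac12)_+ .$$
This is a continuous density bounded by $4$, and $\|b_k\|_{2,\mathbb Q}^2\ge c_k$.

For signs $\sigma=(\sigma_k)$, let $h_0=\sum_k\sigma_kb_k\in\mathcal C^s(\mathcal X,\mathcal K)$. Let $R_k(\sigma)$ be the risk at sample size $n_k$. On $E_{n_k}$, every observation in the support of $b_k$ has weight zero. So changing $\sigma_k$ does not change the estimator. As in Step 3 of Section 7.5, one of the two values of $\sigma_k$ gives $R_k(\sigma)\ge c_k/20$, whatever the other signs are.

For independent fair signs, this inequality therefore has probability at least $1/2$ for each $k$. By the reverse Fatou lemma, some $\sigma$ satisfies it for infinitely many $k$. For these $k$, we have $R_k(\sigma)/\varepsilon_{n_k}\ge k/20$. ∎

### 7.8 Proof of Proposition 5.2

Let $\Delta=n^{-1/(2s+d)}$. Take a Lipschitz kernel $W$ supported in $[0,1]^d$, with integral one and vanishing moments of orders $1$ to $\lceil s\rceil$. For $x\in\mathcal X$, reflect its coordinates so that $W((\cdot-x)/\Delta)$ is supported in $\mathcal X$. Put $f(x',y)=y\,W((x'-x)/\Delta)$, with $y$ clipped to a bounded interval containing the values of $Y_0$. The estimator $(n\Delta^d)^{-1}\sum_tf(Z_t)$ of $h_0(x)$ has bias $O(\Delta^s)$.

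We claim that
$$\big\|\mathbb E[f(Z_k)\mid\mathcal F_0]-\mathbb Ef(Z_0)\big\|_\infty\lesssim\phi(k)^{d/(d+1)} .$$
Let $u=\phi(k)^{1/(d+1)}$. If $u\le\Delta$, the claim follows from $\|f\|_{\mathcal C}\lesssim1/\Delta$. If $u>\Delta$, bound $|f|$ by $C(2-|x'-x|/u)_+$. This function has mean $O(u^d)$ and $\mathcal C$-norm $O(1/u)$, which again gives the claim.

Since $\mathbb E|f(Z_0)|\lesssim\Delta^d$, the covariance at lag $k$ is $O(\Delta^d\phi(k)^{d/(d+1)})$. The variance of the estimator is thus $O(1/(n\Delta^d))$. Its mean squared error is $O(n^{-\beta})$ uniformly in $x$, and it remains to integrate over the target law. ∎
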